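# Stationary diffusions in metric measure spaces and white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(S,d,m)$ be a compact $RCD(K,\infty)$ space and let $X$ be the stationary diffusion on $S$ with a bounded measurable drift. We prove that, if the tangent spaces of $S$ have almost everywhere the same dimension $n\le\infty$, then $X$ is isomorphic to $n$-dimensional white noise, by a map which commutes with the time shift and which, like its inverse, does not anticipate. With no hypothesis on the dimension, the same holds with $n=\infty$ once an independent white noise is adjoined to $X$. The proof rests on a necessary and sufficient condition for such an isomorphism, valid for stationary continuous processes with a stationary Brownian martingale representation. As a consequence, Fleming's formula for the value function, and its ergodic version, hold on $S$ with controls defined on a fixed Wiener space.

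## Introduction

Let $V$ be a smooth potential on $[0,T]\times\mathbf T^n$ and let $g$ be smooth. By Fleming's theorem [13], the solution of
$$\partial_tu+\tfrac12\Delta u-\tfrac12|\nabla u|^2-V=0,\qquad u(T,\cdot)=g\tag{1}$$
satisfies
$$u(0,x)=\min E\Big\{\int_0^T\big[\tfrac12|Y_t|^2-V(t,X_t)\big]dt+g(X_T)\Big\},\tag{2}$$
where $X_0=x$ and
$$dX_t=Y_t\,dt+dW_t.\tag{3}$$
The noise $W$ is given in advance. The control and the trajectory are non-anticipating functions of it.

Bessi [4] proved (1) and an integrated form of (2) on compact $RCD(K,\infty)$ spaces; see [15] for the vanishing viscosity limit. One ingredient is absent from his theorem: there is no $W$, and the Fokker-Planck equation takes the place of (3). On a manifold, (3) reads
$$dX_t=Y_t\,dt+U_t\,dW_t,\qquad U_tU_t^*=\mathrm{Id},\tag{4}$$
and Itô's theory on the frame bundle gives $X$ as a function of $W$. Equation (4) has a meaning on a metric measure space (section 1), but Itô's theory is not available, and there are real obstructions. Tsirelson [26] showed that the Brownian motion on three glued half-lines cannot be built from a Euclidean one. By [9], an equivalent change of measure can turn a Brownian filtration into a non-Brownian one, so Girsanov's theorem does not dispose of the drift.

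The question is sharper for the infinite horizon problem of viscous Aubry-Mather theory ([2]). There the optimal process is stationary and has no initial condition. One would like $X_t$ to be a function of the past of the noise, and the same function at all times. Equation (3) fails to give this even on the circle with $Y=0$, since the increments of $W$ determine $X$ only up to a rotation. We shall see that a good choice of $U$ in (4) succeeds.

Let $(X_t)_{t\in\mathbf R}$ be a stationary process, $\mathcal F_t$ its completed filtration and $\theta_r$ the shift. A *stationary Brownian motion* of $X$ is a two-sided process $W$, with $W_0=0$, whose increments after any time form an $\mathcal F$-Brownian motion, and such that $W\circ\theta_r=W_{r+\cdot}-W_r$ a.s. for each $r$. Its dimension $n$ may be infinite. We say that $X$ is *causally isomorphic to $n$-dimensional white noise* if, for one such $W$,
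$$\mathcal F_t=\sigma(W_s-W_{s'}:s,s'\le t)\quad\text{up to null sets, for all }t.$$
In this case $X_t=\Psi(W\circ\theta_t)$, where $\Psi$ depends only on the past.

**Theorem 1.** *Let $(S,d,m)$ be a compact $RCD(K,\infty)$ space, not reduced to a point, with $m$ a probability of full support. Let $Y$ be a bounded Borel vector field. The diffusion with generator $\frac12\Delta+\langle Y,\nabla\rangle$ has a unique invariant probability; let $X$ be the corresponding stationary process.*

*1) Let $1\le n\le\infty$. Then $X$ is causally isomorphic to $n$-dimensional white noise if and only if $\dim T_xS=n$ for $m$-a.e. $x$.*

*2) With no hypothesis on the dimension, the pair formed by $X$ and an independent infinite-dimensional white noise is causally isomorphic to infinite-dimensional white noise.*

On $RCD(K,N)$ spaces with $N<\infty$ the dimension is constant by [6]. Thus, for stationary diffusions with bounded drift on compact spaces of this kind, the essential dimension is a complete invariant of causal isomorphism. When $Y=0$ we can reverse time, and point 1) says that the one-sided shift on the Brownian paths of $S$ is isomorphic to the one-sided Wiener shift of $\mathbf R^n$. Without causality the dimension is invisible, since white noises of all dimensions are isomorphic flows ([21]).

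The problem of coding a stationary process causally by independent noise goes back to Wiener [28] and Rosenblatt [24]. For uniformly $p$-to-one maps in discrete time it was solved by Hoffman and Rudolph [16]. In continuous time, Émery and Schachermayer [12] and Arnaudon [3] proved that the filtration of the eternal Brownian motion on the circle, and on a compact manifold, is generated by Brownian increments. They do not require commutation with the shift. We do not know of a proof of point 1) in the literature even for the Brownian motion of a general compact Riemannian manifold.

We deduce theorem 1 from a continuous-time counterpart of the criterion of [16]. A *Brownian basis* of a process $X$ is an $\mathcal F$-Brownian motion $M$ such that every $\xi\in L^2(\mathcal F_T)$, $T>0$, is the sum of $E[\xi|\mathcal F_0]$ and a stochastic integral against $M$. A *coupling* on $[0,T]$ is a filtered space $(\mathcal G_t)$ carrying an $n$-dimensional $\mathcal G$-Brownian motion $W$ and an adapted copy of $X$, whose conditional law given $\mathcal G_t$ is the same as given $\mathcal F_t$. We set
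$$\mathsf D(X,T)=\inf\frac1T\int_0^TE\,d\big(X_t,Z(t,W)\big)\,dt,$$
where the infimum is over all couplings and all Borel maps $Z$.

**Theorem 2.** *Let $X$ be a stationary process with continuous paths in a Polish space with a bounded distance $d$. Suppose that $X$ has a stationary Brownian basis of dimension $n$, with $1\le n\le\infty$. Then $X$ is causally isomorphic to $n$-dimensional white noise if and only if $\liminf_{T\to\infty}\mathsf D(X,T)=0$.*

Lastly, we return to Fleming's formula.

**Theorem 3.** *Let $(S,d,m)$ be as in theorem 1. Let $n=\dim T_xS$ if this is a.e. constant, and $n=\infty$ otherwise. Let $W$ be an $n$-dimensional Brownian motion.*

*1) For all $x\in S$, $T>0$ and all bounded Borel vector fields $Y(t,\cdot)$, equation (4) with $Y_t=Y(t,X_t)$ and $X_0=x$ has a solution $(X,U)$ on $[0,T]$ adapted to $W$. If the dimension is constant, it can be chosen so that $X$ and $W$ generate the same filtration.*

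*2) Let $V$ be bounded and Borel, let $g$ be Lipschitz, and let $u=-\log w$ with $w$ given by the Feynman-Kac formula (6.1). Then (2) holds at every $x$, the minimum being over the solutions $(X,Y,U)$ of (4) adapted to $W$, with $Y$ bounded and $X_0=x$.*

*3) Let $V$ be also independent of time, let $\lambda_V$ be the top eigenvalue of $\frac12\Delta+V$, and let $W$ be two-sided. Then*
$$-\lambda_V=\min E\big[\tfrac12|Y_0|^2-V(X_0)\big],$$
*the minimum being over the solutions of (4) on $\mathbf R$ in which $Y$ is bounded and $(X_t,Y_t)$ is a fixed function of the increments of $W$ before $t$, shifted to time $0$.*

On $\mathbf R^n$, point 1) holds with $U=\mathrm{Id}$ by Veretennikov's theorem [27]. Our frames $U_t$ depend on the past and come from a category argument. We prove nothing about pathwise uniqueness for a prescribed frame.

Several ideas are borrowed. Approximating a coupling by rapidly oscillating rotations is due to Émery [11]; see also [8]. The use of Baire's theorem follows the Burton-Rothstein approach to Ornstein theory (see [7]), and markers are familiar from [18]. In section 4 we combine the linear equation for the conditional law ([19]) with an intertwining in the sense of [23]. The concave distance of section 5 is as in [10].

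The paper has six sections. Section 1 collects the facts we need on $S$. Sections 2 and 3 are pure probability and prove theorem 2. In section 4 we couple the Brownian motion of $S$ with noise. In section 5 we add the drift and prove theorem 1. Section 6 completes the proof of theorem 3.

## §1. Preliminaries and notation

Let $(S,d,m)$ be as in theorem 1. We write $\mathcal E(f,f)=\int|\nabla f|^2dm$, we call $\Delta$ its generator, and we set $P_t=e^{t\Delta/2}$, with kernel $p_t(x,y)$. Let $\kappa=\max(-K,0)/2$. We shall use the following facts.

- The space is geodesic, $P_t$ is a Feller semigroup, and a Brownian motion with continuous paths starts from every point ([1]). By [25], $p_t(x,\cdot)m$ and $p_t(y,\cdot)m$ have a coupling concentrated on the pairs $(x',y')$ with
$$d(x',y')\le e^{\kappa t}d(x,y).\tag{1.1}$$
In particular $\mathrm{Lip}(P_tf)\le e^{\kappa t}\mathrm{Lip}(f)$, and
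$$\omega(\tau):=\sup_{z\in S,\,t\le\tau}\int d(z,x)p_t(z,x)\,dm(x)\to0\quad\text{as }\tau\to0.$$

- We have $|\nabla f|\le\mathrm{Lip}(f)$ and, by [1],
$$\mathrm{Lip}(P_tf)\le C_0t^{-1/2}\|f\|_\infty\qquad\text{for }0<t\le1.\tag{1.2}$$

- Since $S$ is bounded, the Harnack inequality of [20] gives $(P_tf(x))^2\le C(t)P_t(f^2)(y)$ for all $x,y$, with $C(t)$ locally bounded on $(0,\infty)$. Integrating in $y$ bounds $p_{2t}$ from above. Taking $f=\sqrt{p_t(\cdot,z)}$ and integrating in $x$ bounds it from below. Together with (1.2), and for a new $C(t)$, this gives
$$C(t)^{-1}\le p_t\le C(t),\qquad\mathrm{Lip}\,p_t(z,\cdot)\le C(t).\tag{1.3}$$

- Hence $L^2(m)$ has an orthonormal basis of Lipschitz eigenfunctions, $-\Delta\phi_k=\lambda_k\phi_k$. Since $\phi_k=e^{\lambda_kt/2}P_t\phi_k$ and $P_t$ is Hilbert-Schmidt for every $t>0$,
$$\sum_ke^{-\lambda_kt}\big(\|\phi_k\|_\infty+\mathrm{Lip}\,\phi_k\big)^2<\infty\qquad\forall t>0.\tag{1.4}$$
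The span $\mathcal A$ of the $\phi_k$ is dense in $C(S)$ and in $\mathcal D(\mathcal E)$. Truncating the series of $P_tf$, we see that every 1-Lipschitz $f$ is a uniform limit of 1-Lipschitz elements of $\mathcal A$.

- By [14], vector fields are the sections of a measurable field of separable Hilbert spaces $T_xS$, in which the $\nabla\phi_k(x)$ span a dense subspace. We fix Borel versions with $|\nabla\phi_k|\le\mathrm{Lip}\,\phi_k$.

We shall treat two cases together.

**(C)** $\dim T_xS=n$ a.e. We identify $T_xS$ with $H=\mathbf R^n$ (or $\ell^2$) by a Borel orthonormal frame $(e_i)$.

**(G)** No hypothesis on the dimension. We set $n=\infty$ and identify $T_xS\oplus\ell^2$ with $H=\ell^2$ in the same way.

In both cases $T_xS\subset H$. By [5] (lemma 3.3 and theorems 6.5 and 6.7), the heat flow on 1-forms commutes with the differential and has a kernel of norm at most $e^{\kappa\tau}p_\tau$. Thus for each $\tau>0$ there are operators $A_\tau(z,x)\colon H\to T_xS$, Borel in $(z,x)$, such that for a.e. $z$ and all $k$
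$$\|A_\tau(z,x)\|\le e^{\kappa\tau},\qquad\int A_\tau(z,x)^*\nabla\phi_k(x)\,p_\tau(z,x)\,dm(x)=e^{-\lambda_k\tau/2}\nabla\phi_k(z).\tag{1.5}$$

**The equation.** Let $W$ be an $n$-dimensional Brownian motion on a filtered space. Let $X$ be continuous and adapted. Let $Y_t\in T_{X_t}S$ be bounded and predictable, and let $U_t\colon H\to T_{X_t}S$ be predictable with $U_tU_t^*=\mathrm{Id}$. We say that (4) holds if, for all $k$,
$$d\phi_k(X_t)=-\tfrac{\lambda_k}2\phi_k(X_t)\,dt+\langle\nabla\phi_k(X_t),\,Y_t\,dt+U_t\,dW_t\rangle.\tag{1.6}$$
If $Y=0$, then $e^{\lambda_kt/2}\phi_k(X_t)$ is a martingale. So $X$ is a Brownian motion of $S$, Markov in the given filtration. Girsanov's theorem reduces the general case to this one.

**The Brownian basis.** Let $X$ be the Brownian motion of $S$ and let $N^k$ be the martingale part of $\phi_k(X)$. Then $d\langle N^k,N^l\rangle=\langle\nabla\phi_k,\nabla\phi_l\rangle(X)\,dt$. Thus the map
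$$\sum a_k\nabla\phi_k(X)\mapsto\sum\int a_k\,dN^k$$
extends by isometry to an integral $\int\langle\Gamma,dN\rangle$ of all square integrable predictable $\Gamma_t\in T_{X_t}S$.

The *diffusion with drift* $Y(t,x)$ is the Girsanov transform of $X$ by $\int\langle Y(t,X_t),dN\rangle$. It is Markov, and its transition probabilities are equivalent to $m$. We keep the letter $N$ for the martingale parts under the new law.

In case (C) we set $\bar X=X$ and $M^i=\int\langle e_i,dN\rangle$. In case (G) we take an independent infinite-dimensional Brownian motion $B$ and set $M^i=\int\langle e_i,dN\oplus dB\rangle$ and $\bar X=(X,\zeta)$. Here $d\zeta=-\zeta\,dt+dB$, with $\zeta$ stationary if $X$ is stationary and $\zeta_0=0$ otherwise. The process $\zeta$ has the same filtration as the increments of $B$. We measure it with the distance $\sum2^{-i}\min(1,|\zeta^i-\tilde\zeta^i|)$.

**Lemma 1.1.** *Let $X$ be a diffusion with bounded drift. Every $\xi\in L^2(\mathcal F_T)$ has the form $E[\xi|\mathcal F_0]+\int_0^T\langle\Gamma,dN\rangle$. Moreover, $M$ is an $n$-dimensional Brownian basis of $\bar X$, stationary if $X$ is.*

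**Proof.** Let $Y=0$. The martingale $t\mapsto P_{s-t}f(X_t)$ has the required form for $f\in\mathcal A$, hence for $f\in C(S)$. By the Markov property, so do the products $\xi_0f_1(X_{t_1})\cdots f_j(X_{t_j})$ with $\xi_0$ bounded and $\mathcal F_0$-measurable. These products are total in $L^2$. Integrating by parts against the density, we see that the property survives Girsanov's transformation.

By Lévy's theorem, $M$ is a Brownian motion. In case (G) we conclude by multiplying functionals of $X$ by functionals of $B$. The construction of $M$ commutes with the shift. ∎

Consequently, if a Brownian motion $W$ generates the filtration of $\bar X$, then $dM=O\,dW$ with $OO^*=\mathrm{Id}$. So $X$ solves (4), with $U$ equal to $O$ followed by the projection on $T_{X_t}S$.

In case (G), a coupling $(X,W)$ and an independent $B$ give a coupling of $\bar X$ with $(W,B)$. Estimating $\zeta_t$ by $\int_0^te^{s-t}dB_s$, we get
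$$\mathsf D(\bar X,T)\le\mathsf D(X,T)+C/T,\tag{1.7}$$
where $C=0$ in the non-stationary situation.

## §2. Codes

In this section $X$ is a continuous process on $[0,T]$ or on $(-\infty,T]$, with values in a Polish space with $d\le1$. We suppose that it has an $n$-dimensional Brownian basis $M$. We write $\|\cdot\|$ for the $L^2$ norm of random variables, and $w^{[N]}$ for the first $N$ coordinates of $w$, where $N\le n$ is finite.

We shall often use the following consequence of Lusin's theorem. For random variables in Polish spaces and any Borel map $f$,
$$(\xi_k,\eta_k)\to(\xi,\eta)\text{ in law, and }\xi_k\sim\xi\ \ \forall k\quad\Longrightarrow\quad(f(\xi_k),\eta_k)\to(f(\xi),\eta)\text{ in law}.\tag{2.1}$$

A *code* is a Brownian motion $\int_0^\cdot O\,dM$ on $[0,T]$ of the following kind. There is a finite partition $(t_j)$ with $O=O_j$ on $[t_j,t_{j+1})$. Each $O_j$ is $\mathcal F_{t_j}$-measurable and takes finitely many values. These values are orthogonal matrices which move only finitely many coordinates.

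**Lemma 2.1.** *The infimum defining $\mathsf D(X,T)$ does not change if $W$ is required to be a code.*

**Proof. Step 1.** Call *random code* a code whose matrices may depend also on an independent seed. By (2.1) and Fubini's theorem, it suffices to show that every coupling $(X,W)$ is a limit in law of pairs $(X,W^k)$, with $W^k$ a random code. It is enough to approximate $(X,W^{[N]})$ for each finite $N$.

In a coupling, $M$ is a $\mathcal G$-Brownian motion. Let $A=d\langle W^{[N]},M\rangle/dt$, which is a contraction. After enlarging the space, we have
$$dW^{[N]}=A\,dM+(I-AA^*)^{1/2}dB',\tag{2.2}$$
where $B'$ is a Brownian motion orthogonal to $M$.

By approximation in $L^2$, we may suppose that $A=A_j$ on $[t_j,t_{j+1})$, where $A_j$ is $\mathcal G_{t_j}$-measurable, takes finitely many values, and has finitely many non-zero columns. Increasing $N$ and adding zero rows, we may suppose that $A_j$ is $N\times N$. From now on we write $W$ for $W^{[N]}$.

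Given $\mathcal G_{t_j}$, the later increments of $B'$ are independent of $X$. Indeed, the functionals of $X$ and those of $B'$ are represented by orthogonal stochastic integrals.

**Step 2.** We show how to imitate $B'$ on one interval. Let $A=R\,\mathrm{diag}(a_i)R'$ with $R,R'$ orthogonal and $0\le a_i\le1$. Let $\epsilon_i^l(t)$ be a step function with values $\pm1$, period $1/l$ and mean $a_i$. Set
$$O^l=R\,\mathrm{diag}(\epsilon_i^l)R',\qquad L^l=\int_{t_j}^\cdot(O^l-A)\,dM^{[N]}.$$
Then $O^l-A\to0$ weakly in time, and $\langle L^l\rangle_t\to(t-t_j)(I-AA^*)$.

We claim that, jointly with $X$ and the seed, $L^l$ converges in law to $(I-AA^*)^{1/2}$ times an independent Brownian motion. Tightness is clear. Let $\xi$ be a bounded function of $X$ and the seed, and let $\Gamma$ be its integrand against $M$. Let $v$ be a step function, and let $\Lambda^l$ be the stochastic exponential of $i\int\langle v,dL^l\rangle$. Then
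$$E[\xi\Lambda^l_{t_{j+1}}]-E\xi=iE\int_{t_j}^{t_{j+1}}\Lambda_t^l\,\langle v_t,(O_t^l-A)\Gamma_t^{[N]}\rangle\,dt.$$
The $\Lambda^l$ are uniformly bounded and equicontinuous in $L^2$, so the right hand side tends to $0$. This proves the claim. The claim remains true if $A$ is chosen among finitely many values according to $\mathcal F_{t_j}$ and the seed.

**Step 3.** We argue by induction on $j$. Suppose that we have random codes $W^k$ on $[0,t_j]$ such that $(X,W^k)\to(X,W)$ in law, all paths being stopped at $t_j$. By Skorokhod's representation and the transfer theorem ([17]), there are functions $A_j^k$ of the stopped pair and of a new seed such that $(X,W^k,A_j^k)\to(X,W,A_j)$ in law.

Here we may replace the stopped $X$ by the whole of $X$. Indeed, on both sides the conditional expectation of $f(X)$ is the same Borel function of the stopped $X$, and (2.1) applies.

We continue $W^k$ on $[t_j,t_{j+1}]$ by step 2 with $A=A_j^k$. As $l\to\infty$, we obtain in law the continuation (2.2), with the matrix $A_j^k$ and an independent $B'$. As $k\to\infty$, this converges to $W$, jointly with $X$, by (2.1) and the last remark of step 1. A diagonal sequence completes the induction. ∎

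The next lemma moves a code close to a given Brownian motion, without losing information.

**Lemma 2.2.** *Let $W'$ be a code, let $W$ be an $\mathcal F$-Brownian motion, and let $\delta>0$. Then there is a code $W''$ with $\sigma(W'')=\sigma(W')$ and*
$$\|(W_T''-W_T)^{[N]}\|\le2\,\big\|W_T^{[N]}-E[W_T^{[N]}|W']\big\|+\delta.$$

**Proof.** Since $M$ is a basis, so is $W'$. Thus $W^{[N]}=\int\Gamma\,dW'$, where $\Gamma$ has $N$ orthonormal rows. Also, $E[W_T^{[N]}|W']=\int_0^T\hat\Gamma\,dW'$ with $\hat\Gamma$ predictable for $W'$.

We approximate $\hat\Gamma$ in $L^2$, within $\delta/2$, by a step process $\Gamma^0$ which is predictable for $W'$, takes finitely many values, and vanishes outside the first $N'\ge N$ columns. The polar decomposition gives a matrix $\Gamma^1$ with orthonormal rows, supported on the same columns, which is nearest to $\Gamma^0$ in the Hilbert-Schmidt norm among all matrices with orthonormal rows. Hence $|\Gamma^1-\Gamma|\le2|\Gamma^0-\Gamma|$.

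We complete $\Gamma^1$ to an orthogonal $N'\times N'$ matrix $O$, extend it by the identity, and set $W''=\int O\,dW'$. This is a code and satisfies the estimate. We recover $W'$ from $W''$ one interval at a time. ∎

We note that, if an $\mathcal F$-Brownian motion $W$ determines the whole path of $X$, then it generates $\mathcal F_t$ for all $t$. Indeed, if $\xi=\Psi(W)$ is bounded and $\mathcal F_t$-measurable, then $\xi=E[\Psi(W)|\mathcal F_t]$, which depends only on the increments before $t$.

**Proposition 2.3.** *Let $X$ be defined on $[0,T]$ and let $\mathsf D(X,T)=0$. Then $\mathcal F$ is generated by an $n$-dimensional Brownian motion.*

**Proof.** The $n$-dimensional $\mathcal F$-Brownian motions form a complete metric space under $\sum_i2^{-i}\|W_T^i-\tilde W_T^i\|$. Let
$$e(W)=\inf_Z\int_0^TE\,d(X_t,Z(t,W))\,dt.$$
By (2.1), the set $\{e<\delta\}$ is open.

Lemma 2.1 gives codes $W^k$ with $e(W^k)\to0$. Along a subsequence, $X_t$ is for a.e. $t$ the limit in probability of functions of $W^k$. Hence $\|\xi-E[\xi|W^k]\|\to0$ for all $\xi\in L^2(\mathcal F_T)$. By lemma 2.2, $\{e<\delta\}$ is dense. Baire's theorem gives $W$ with $e(W)=0$, and the remark above concludes. ∎

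## §3. Stationary codes

**Proof of theorem 2.** If $X$ is causally isomorphic to white noise, then $X_t$ is approximated in probability, uniformly in $t$, by functions of the increments of $W$ on $[t-\ell,t]$, with $\ell$ large. Hence $\mathsf D(X,T)\to0$.

For the converse we may suppose $d\le1$. We work on the path space of the pair $(X,M)$, so that $M\circ\theta_r=M_{r+\cdot}-M_r$ identically. Let $\mathcal B$ be the set of the stationary $n$-dimensional Brownian motions of $X$, with the distance $\sum_i2^{-i}\|W_1^i-\tilde W_1^i\|$. It contains $M$, and it is complete by stationarity and Doob's inequality. Set
$$e(W)=\inf\{E\,d(X_0,\Psi(W)):\Psi\text{ Borel}\}.$$
If $e(W)=0$, then by stationarity $W$ determines the whole of $X$, and it gives a causal isomorphism. The sets $\{e<\delta\}$ are open by (2.1). By Baire's theorem, it suffices to prove that they are dense.

We fix $W\in\mathcal B$, a finite $N\le n$ and $\delta\in(0,1)$. We shall find $W^*\in\mathcal B$ with
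$$e(W^*)\le8\delta,\qquad\|(W_1^*-W_1)^{[N]}\|^2\le C_N\sqrt\delta.\tag{3.1}$$
The plan is to repeat one long code periodically. The phase of the repetition must be readable both from $X$ and from $W^*$. We tie it to the rare, very fast increments of $M$, whose length is not changed by a rotation.

**Step 1.** We find $T>1/\delta$, a code $W''$ on $[0,T]$ and a Borel map $Z$ with
$$\frac1T\int_0^TE\,d(X_c,Z(c,W''))\,dc<\delta,\qquad\frac1T\|(W_T''-W_T)^{[N]}\|^2<\delta.\tag{3.2}$$

Choose a bounded Lipschitz $f$ and times $r_i\in[-\ell,1]$ such that $\|W_1^{[N]}-f(X_{r_1},\dots,X_{r_k})\|^2<\delta/50$. By the hypothesis and lemma 2.1, for every $\delta'>0$ there are an arbitrarily large $T$, a code $W'$ and a map $Z'$ with average error less than $\delta'$.

Let $R_t=W_t^{[N]}-E[W_t^{[N]}|W']$. The increments of $W'$ after $t$ are independent of $\mathcal F_t$, so $R$ is an $\mathcal F$-martingale, and $\|R_b-R_a\|^2\le N(b-a)$. By stationarity, for $\ell\le c\le T-1$,
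$$\|R_{c+1}-R_c\|^2\le\frac\delta{25}+C_f\sum_iE\,d\big(X_{c+r_i},Z'(c+r_i,W')\big).$$
Integrating in $c$ and using the orthogonality of the increments, we get
$$\|R_T\|^2\le N(\ell+2)+T\big(\delta/25+kC_f\delta'\big).$$
For $\delta'$ small and $T$ large this is less than $\delta T/16$. Lemma 2.2 now gives (3.2).

Let $(t_j)$ be the partition of $W''$ and let $O_c$, $0\le c<T$, be its matrices. They move only the first $N'$ coordinates. We choose each $O_j$ as an everywhere defined Borel function of the path before $t_j$. Then $W''$, being a finite sum, is everywhere defined.

**Step 2.** We define the markers. For a path $w$, set
$$\Sigma(w)=\{t:|w_t^{[N']}-w_{t-\eta}^{[N']}|\ge L\sqrt\eta\}.$$
By scaling, $q=P(\Sigma(M)\cap[0,\eta]\ne\emptyset)$ depends only on $L$. It is positive and tends to $0$ as $L\to\infty$. We put $\epsilon=\delta/T$ and $\eta=q/\epsilon$, with $L$ so large that $\eta<1/4$.

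Divide an interval of length $r$ into pieces of length $\eta$. The events that $\Sigma(M)$ meets alternate pieces are independent. Hence
$$P(\Sigma(M)\text{ meets the interval})\le\epsilon(r+\eta),\qquad P(\Sigma(M)\text{ misses it})\le3e^{-\epsilon r/2}.\tag{3.3}$$

For a parameter $s\in[0,T)$, define
$$g_t=\max\big(\Sigma(M)\cap(-\infty,t-1]\big),\qquad\chi_t=(t-g_t+s)\bmod T,\qquad U_t=O_{\chi_t}\circ\theta_{t-\chi_t}.$$
Then $U_t=U_0\circ\theta_t$, and $U_0$ is an orthogonal matrix depending on the past. Thus $W^*=\int U\,dM$ belongs to $\mathcal B$. By the locality of stochastic integrals, almost surely $W_b^*-W_a^*=U(M_b-M_a)$ on every interval $(a,b)$ on which $U$ is constant.

**Step 3.** We show that, for $L$ large and for every $s$, the phase $\chi_0$ agrees with a function of $W^*$ with probability at least $1-2\delta$.

Fix $r$ with $3e^{-\epsilon(r-1)/2}<\delta$. By (3.3), it suffices to show that $\Sigma(W^*)$ and $\Sigma(M)$ coincide on $[-r,0]$ with probability at least $1-\delta$.

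Let $J$ be the set of the times $t$ such that $t-1\in\Sigma(M)$ or $\chi_t\in\{t_j\}$. The matrix $U$ is constant on every interval which misses $J$. So, if $[t-\eta,t]$ misses $J$, then $t\in\Sigma(W^*)$ if and only if $t\in\Sigma(M)$.

Let $I_i=[i\eta,(i+1)\eta]$. If the two sets differ on $[-r,0]$, then some $I_i\subset[-r-1,1]$ meets $J$, while $I_i\cup I_{i+1}$ meets $\Sigma(M)\cup\Sigma(W^*)$. Because of the delay in the definition of $g_t$, the first event belongs to $\mathcal F_{(i-1)\eta}$. Since $M$ and $W^*$ are both $\mathcal F$-Brownian motions, the second has conditional probability at most $4q$.

It remains to count the $I_i$ which meet $J$. On average, at most $\epsilon(r+2)$ of them meet $\Sigma(M)+1$. Between two of these, $\chi$ moves with unit speed, so it visits $\{t_j\}$ a number of times bounded in terms of $r$ and the partition. The expected count is therefore bounded independently of $L$ and $s$. So the probability that the two sets differ is at most $Cq$, and we fix $L$ with $Cq<\delta$.

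**Step 4.** We choose $s$. Let $G$ be the event that $\Sigma(M)$ misses $[-T-1,T-1]$. By (3.3), $P(G^c)\le3\delta$. On $G$, writing $c=\chi_0$, we have
$$W_{t-c}^*-W_{-c}^*=W_t''\circ\theta_{-c}\qquad\text{for }0\le t\le T.\tag{3.4}$$
Consider the three functions of $s$
$$\alpha=E\,d\big(X_0,Z(c,W''\circ\theta_{-c})\big),\qquad\gamma=P(c>T-1),$$
$$\beta=E\Big[1_{\{c\le T-1\}}\big|\big((W_{c+1}''-W_c'')\circ\theta_{-c}-W_1\big)^{[N]}\big|^2\Big].$$
If $s$ is drawn uniformly in $[0,T)$, then $c$ is uniform and independent of the path. By stationarity, (3.2) and the orthogonality of the increments of $W''-W$, each of the three functions has mean less than $\delta$. We fix $s$ with $\alpha+\beta+\gamma\le3\delta$.

By step 3 and (3.4), $Z(c,W''\circ\theta_{-c})$ agrees with a function of $W^*$ outside an event of probability $5\delta$. This gives the first inequality of (3.1). On $G\cap\{c\le T-1\}$ we have $W_1^*=(W_{c+1}''-W_c'')\circ\theta_{-c}$. The complement has probability at most $6\delta$, and there we use the Cauchy-Schwarz inequality and Gaussian fourth moments. This gives the second inequality. ∎

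## §4. Following the Brownian motion of $S$

**Proposition 4.1.** *Let $X$ be the Brownian motion of $S$ starting at $x_0$. Then $\mathsf D(X,T)=0$ for every $T>0$.*

We explain the idea. An observer who sees only $W$ runs a random walk $Z$ on $S$, slightly slower than $X$. We correlate $W$ with $X$ through the kernel (1.5). This keeps the conditional law of $X_t$ close to $p_\tau(Z_t,\cdot)m$, where $\tau$ grows exponentially from an arbitrarily small $\tau_0$. The curvature bound is what allows the speed of $Z$ to be $1-O(\tau)$.

Let $a=2\kappa+1$. Fix $\tau_0<T$ with $a\tau_0e^{aT}\le1/2$, and let $h=(T-\tau_0)/J<\tau_0/2$, with $J$ an integer. Set
$$t_j=\tau_0+jh,\qquad\rho_j=\sqrt{1-a\tau_j},\qquad s_j=\rho_j^2h,\qquad\tau_{j+1}=\tau_j+h-s_j.$$
Then $\tau_0\le\tau_j\le\tau_0e^{aT}$ and $h/2\le s_j\le h$. In this section constants may depend on $\tau_0$ and $T$, but not on $h$.

**The walk.** Consider the Brownian motion with initial law $m$, and its basis $M$. We have
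$$\phi_k(X_s)-P_s\phi_k(X_0)=\int_0^se^{-\lambda_k(s-r)/2}\langle\nabla\phi_k(X_r),dM_r\rangle.$$
Since $P_r$ is strongly continuous on $L^2(m;H)$, it follows that
$$E_m\big|\phi_k(X_s)-P_s\phi_k(X_0)-\langle\nabla\phi_k(X_0),M_s\rangle\big|^2=o(s)\quad\text{as }s\to0.\tag{4.1}$$

Let $w$ be an $n$-dimensional Brownian path on $[0,1]$. Its bridge is independent of $w_1$ and can serve as a random seed. So there is a Borel map $\Phi_s(z,w)\in S$ with two properties. For every $z$, its law is $p_s(z,\cdot)m$. For a.e. $z$, the pair $(\sqrt s\,w_1,\Phi_s(z,w))$ has the law of $(M_s,X_s)$ given $X_0=z$. We set
$$Z_0=x_0,\qquad Z_{j+1}=\Phi_{s_j}\big(Z_j,\,h^{-1/2}(W_{t_j+h\,\cdot}-W_{t_j})\big).$$

**The coupling.** We return to $X$ starting at $x_0$, and let $B'$ be an independent $n$-dimensional Brownian motion. Put $\sigma_t=0$ for $t\le t_1$, and
$$\sigma_t(x)=\rho_jA_{\tau_j}(Z_j,x)\qquad\text{for }t\in(t_j,t_{j+1}],\ j\ge1.$$
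By (1.5),
$$\|\sigma_t\|^2\le(1-a\tau_j)e^{2\kappa\tau_j}\le e^{-\tau_0}.$$
One interval at a time, we define
$$dW=\sigma_t(X_t)^*dM+\big(I-\sigma_t^*\sigma_t(X_t)\big)^{1/2}dB'.$$
By Lévy's theorem, $(X,W)$ is a coupling. Moreover, $Z_j$ has law $p_{s_0+\dots+s_{j-1}}(x_0,\cdot)m$ for $j\ge1$. We call $\mathcal F^W$ the filtration of $W$.

Write $\sigma^i=\sigma_te_i$ and $p=p_{\tau_j}(Z_j,\cdot)$. Formula (1.5) says that $-\mathrm{div}(p\sigma^i)$ is the $i$-th coordinate of
$$\rho_j\sum_ke^{-\lambda_k\tau_j/2}\phi_k(\cdot)\,\nabla\phi_k(Z_j),$$
which is bounded in $H$ by (1.4). By (1.3) and the Leibniz rule, $\sum_i|\mathrm{div}\,\sigma^i|^2\le C$.

For $f\in\mathcal D(\mathcal E)$, set $G_tf=(-\mathrm{div}(f\sigma^i))_i\in L^2(m;H)$. Writing $\|\cdot\|$ for the norms of $L^2(m)$ and $L^2(m;H)$, we obtain
$$\|G_tf\|^2\le e^{-\tau_0/2}\,\mathcal E(f,f)+C\|f\|^2.\tag{4.2}$$
Hence the equation
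$$d\pi=\tfrac12\Delta\pi\,dt+\langle G_t\pi,dW\rangle,\qquad\pi_{t_0}=p_{\tau_0}(x_0,\cdot)\tag{4.3}$$
is coercive. By theorems 4.2.4 and 4.2.5 of [22], it has a unique $\mathcal F^W$-adapted variational solution, and Itô's formula holds for the square of the $L^2(m)$ norm.

**Lemma 4.2.** *For $t\ge t_0$, the law of $X_t$ given $\mathcal F_t^W$ is $\pi_tm$.*

**Proof.** This is true at $t_0$, because $W=B'$ up to that time. Suppose that it is true at $t_j$, and condition on $\mathcal F_{t_j}^W$, so that $\sigma$ is deterministic on the next interval.

Let $v$ be a deterministic step function and let $\Lambda$ be the stochastic exponential of $\int_{t_j}^\cdot\langle v,dW\rangle$. Consider the measures $f\mapsto E[f(X_t)\Lambda_t]$ and $E[\pi_t\Lambda_t]\,m$. They are absolutely continuous and agree at $t_j$. By Itô's formula, both satisfy
$$\tfrac d{dt}\nu_t(\phi_k)=\nu_t\big(\tfrac12\Delta\phi_k+\langle\sigma v_t,\nabla\phi_k\rangle\big).$$
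Their difference $\mu$ therefore satisfies
$$\mu_t(f)=\int_{t_j}^t\mu_r\big(\langle\sigma v_r,\nabla P_{t-r}f\rangle\big)\,dr\qquad\forall f\in\mathcal A.$$
By (1.2), $|\mu_t|(S)\le C\int_{t_j}^t(t-r)^{-1/2}|\mu_r|(S)\,dr$, so $\mu=0$. Since the exponentials are total, the assertion holds up to $t_{j+1}$. ∎

**End of the proof of proposition 4.1.** For $t\in[t_j,t_{j+1}]$, let $\tau(t)=\tau_{j+1}-(t_{j+1}-t)$ and
$$b_t=E\big[p_{\tau(t)}(Z_{j+1},\cdot)\,\big|\,\mathcal F_t^W\big].$$
By the semigroup property, $b_{t_j}=p_{\tau_j}(Z_j,\cdot)$ from both sides. Define $\psi^k$ on the same interval by
$$\phi_k(Z_{j+1})=P_{s_j}\phi_k(Z_j)+\int_{t_j}^{t_{j+1}}\langle\psi_t^k,dW_t\rangle.$$
Then $E\int_{t_j}^{t_{j+1}}|\psi^k|^2dt\le h\,(\mathrm{Lip}\,\phi_k)^2$. Expanding in eigenfunctions and using (1.4), we get
$$db=\tfrac12\Delta b\,dt+\langle\beta_t,dW\rangle,\qquad\beta_t=\sum_ke^{-\lambda_k\tau(t)/2}\phi_k\,\psi_t^k,$$
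and
$$E\|b_t-b_{t_j}\|_{\mathcal D(\mathcal E)}^2\le Ch.\tag{4.4}$$

We claim that $b$ almost solves (4.3), in the sense that $r_t=\beta_t-G_tb_t$ satisfies
$$E\int_{t_0}^T\|r_t\|^2dt\to0\qquad\text{as }h\to0.\tag{4.5}$$
By (4.2) and (4.4), we may replace $G_tb_t$ by $G_tb_{t_j}$. For $j\ge1$, the $k$-th coefficient of $G_tb_{t_j}$ is $\rho_je^{-\lambda_k\tau_j/2}\nabla\phi_k(Z_j)$. The contribution of the $k$-th coefficient to (4.5) is then at most $Ce^{-\lambda_k\tau_0/2}(\mathrm{Lip}\,\phi_k)^2$, which is summable in $k$. Since $|\tau(t)-\tau_j|\le h$, it suffices to show, for each $k$, that
$$\sum_jE\int_{t_j}^{t_{j+1}}|\psi_t^k-\rho_j\nabla\phi_k(Z_j)|^2dt\to0.$$

The $j$-th term of this sum equals
$$E\big|\phi_k(Z_{j+1})-P_{s_j}\phi_k(Z_j)-\langle\nabla\phi_k(Z_j),\rho_j(W_{t_{j+1}}-W_{t_j})\rangle\big|^2.$$
It is always at most $4h(\mathrm{Lip}\,\phi_k)^2$. Fix $\delta>0$. If $jh\ge\delta$, the density of $Z_j$ is bounded by (1.3), so by the choice of $\Phi$ and (4.1) the term is $o(h)$, uniformly in $j$. The other terms contribute $O(\delta+h)$. This proves (4.5).

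The difference $y=\pi-b$ vanishes at $t_0$ and solves $dy=\frac12\Delta y\,dt+\langle G_ty-r_t,dW\rangle$. By Itô's formula, (4.2) and the fact that $e^{-\tau_0/2}<1$,
$$\tfrac d{dt}E\|y_t\|^2=E\big[\|G_ty_t-r_t\|^2-\mathcal E(y_t,y_t)\big]\le C\,E\big[\|y_t\|^2+\|r_t\|^2\big].$$
By Gronwall's lemma and (4.5), $\sup_tE\|y_t\|^2\to0$ as $h\to0$. By lemma 4.2,
$$E\,d(X_{t_j},Z_j)\le\omega(\tau_0e^{aT})+\mathrm{diam}(S)\,E\|y_{t_j}\|.$$

We estimate $X_t$ by $Z_j$ on $[t_j,t_{j+1})$, and by $x_0$ before $t_0$. Letting $h\to0$, we get $\mathsf D(X,T)\le\omega(\tau_0e^{aT})$. Now we let $\tau_0\to0$. ∎

## §5. The drift

We fix a Borel vector field with $|Y(t,x)|\le b$. For $\Lambda\ge1$, let
$$c(r)=\frac{1-e^{-\Lambda r}}\Lambda.$$
Then $c\circ d$ is a distance, equivalent to $d$ and not larger than it. We call $\mathcal W_c$ its Kantorovich distance. Given $t$ and $h\le1$, set
$$Rf=\int_0^hP_s\langle Y(t+s,\cdot),\nabla P_{h-s}f\rangle\,ds.$$
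By (1.1) and (1.2), if $f$ is 1-Lipschitz then
$$\|Rf\|_\infty\le Ch,\qquad\mathrm{Lip}(Rf)\le C\sqrt h.\tag{5.1}$$
We say that a probability $\nu$ is an *$\alpha$-step from $z$* if $|\nu(f)-P_hf(z)-Rf(z)|\le\alpha$ for all 1-Lipschitz $f$.

**Lemma 5.1.** *Let $Z$ solve (4) in a filtration $\mathcal G$, with a drift $|Y_t'|\le b$. Then the law of $Z_{t+h}$ given $\mathcal G_t$ is an $\alpha$-step from $Z_t$, where*
$$\alpha=Ch^{3/2}+C\,E\Big[\int_t^{t+h}|Y_s'-Y(s,Z_s)|\,ds\,\Big|\,\mathcal G_t\Big].$$

**Proof.** By section 1 and (1.2), it suffices to test countably many 1-Lipschitz $f\in\mathcal A$. By (1.6),
$$E[f(Z_{t+h})|\mathcal G_t]=P_hf(Z_t)+\int_0^hE\big[\langle Y_{t+s}',\nabla P_{h-s}f(Z_{t+s})\rangle\,\big|\,\mathcal G_t\big]ds.$$
Replacing $Y'$ by $Y(\cdot,Z)$ costs the second term of $\alpha$. By Girsanov's theorem, the conditional law of $Z_{t+s}$ is within $C\sqrt h$ of $p_s(Z_t,\cdot)m$ in total variation. Replacing one by the other costs the first term. ∎

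**Lemma 5.2.** *There are $\Lambda,\lambda,h_0>0$, depending only on the space and on $b$, with the following property. If $h\le h_0$, if $\nu$ is an $\alpha$-step from $z$ and $\nu'$ is an $\alpha'$-step from $x$, then*
$$\mathcal W_c(\nu,\nu')\le(1-\lambda h)\,c(d(z,x))+\alpha+\alpha'.$$

**Proof.** Constants $C$ do not depend on $\Lambda$. Let $r=d(z,x)$, $\ell=\sqrt h/C_0$ and $\delta=\min(r,\ell/2)$. Let $z'$ be the point at distance $\delta$ from $z$ on a geodesic from $z$ to $x$.

We couple $p_h(z,\cdot)m$ and $p_h(z',\cdot)m$ optimally for the cost $d$, leaving the common mass in place. Let $D$ be the distance between the coupled points. By (1.1) and (1.2),
$$ED\le e^{\kappa h}\delta,\qquad P(D>0)\le\delta/\ell.$$
By concavity, $c(D)\le1_{\{D>0\}}\big(c(\ell)-\ell c'(\ell)\big)+c'(\ell)D$. Hence $Ec(D)\le\delta c(\ell)/\ell+Ch\delta$.

If $h$ is so small that $e^{-\Lambda\ell}\ge1/2$, the derivative of $c(s)/s$ is at most $-\Lambda/4$ on $(0,\ell]$. Since $\ell-\delta\ge\ell/2$, we get
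$$Ec(D)\le c(\delta)-\Lambda\delta\ell/8+Ch\delta.\tag{5.2}$$

Suppose first that $r\le\ell/2$, so that $z'=x$. By Kantorovich duality, (5.1) and (5.2),
$$\mathcal W_c(\nu,\nu')\le c(r)-r\big(\Lambda\ell/8-C\sqrt h\big)+\alpha+\alpha'.$$
For $\Lambda$ large the bracket exceeds $\sqrt h$. Since $r\ge c(r)$, this suffices.

Suppose now that $r>\ell/2$. By (5.1), $\nu$ can be coupled with $p_h(z,\cdot)m$ at mean distance at most $Ch+\alpha$, and similarly for $\nu'$. We glue these two couplings with the one above and with the coupling (1.1) for $z'$ and $x$. This couples $\nu$ and $\nu'$ at distance at most $(r-\delta)+D+D'$, where $D'\ge0$ and $ED'\le Ch+\alpha+\alpha'$. Since $c(s+s')=c(s)+e^{-\Lambda s}c(s')$, (5.2) gives
$$\mathcal W_c(\nu,\nu')\le c(r)-e^{-\Lambda(r-\delta)}\big(\Lambda\ell^2/16-Ch\big)+\alpha+\alpha'.$$
For $\Lambda$ large the bracket exceeds $h$. Since $c\le1$, we can take $\lambda=e^{-\Lambda\,\mathrm{diam}(S)}$. ∎

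**Proposition 5.3.** *Let $X$ be a diffusion with drift $Y$, on $[0,T]$ or on $(-\infty,T]$. Let $x_0\in S$ and $\delta>0$. Then there are a coupling $(X,W)$ on $[0,T]$ and a process $Z$ adapted to $W$ such that*
$$E\,c(d(X_t,Z_t))\le e^{-\lambda t}E\,c(d(X_0,x_0))+\delta\qquad\text{for }0\le t\le T.$$

**Proof. Step 1.** We build $Z$ on Wiener space, with almost the right drift.

By propositions 4.1 and 2.3 and by (1.7), there is a solution $(Z,U)$ of (4) with zero drift and $Z_0=x_0$, adapted to a Brownian motion $\tilde W$. Let $v_t=U_t^*Y(t,Z_t)$. We approximate $v$ in $L^2$ by a step process $v'$, predictable for $\tilde W$, with $|v'|\le b$.

We change the probability so that $W=\tilde W-\int v'dt$ is a Brownian motion. Since $v'$ is a step process, $\tilde W$ can be recovered from $W$ one interval at a time. So $Z$ is adapted to $W$, and it solves (4) with drift $Y'=Uv'$. The density of the new probability is bounded in $L^2$ in terms of $b$ and $T$. Hence, under the new probability,
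$$\epsilon:=E\int_0^T|Y_t'-Y(t,Z_t)|\,dt$$
is as small as we like.

**Step 2.** We couple $X$ and $W$ on a grid. Let $h=2^{-k}T$ and $t_j=jh$. Suppose that both paths are known up to $t_j$. We draw $(X_{t_{j+1}},Z_{t_{j+1}})$ from a measurably chosen $\mathcal W_c$-optimal coupling of their conditional laws, each given its own past. Then we complete $X$ on $[t_j,t_{j+1}]$ by its law given its past and $X_{t_{j+1}}$. We complete $W$ by its law given its past and $Z_{t_{j+1}}$.

At each grid time, the conditional law of either path given the joint past is its law given its own past. By lemmas 5.1 and 5.2,
$$E\,c(d(X_{t_j},Z_{t_j}))\le(1-\lambda h)^jE\,c(d(X_0,x_0))+CT\sqrt h+C\epsilon.$$

**Step 3.** We let $k\to\infty$. The laws of $X$ and of $W$ are fixed, so the joint laws converge along a subsequence. By (2.1), both the estimate and the property of the conditional laws pass to the limit at every dyadic time. They extend to all times, because the paths are continuous and so are, by lemma 1.1, the martingales of $X$. The limit is the required coupling. ∎

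**End of the proof of theorem 1.** Let $Y$ be independent of time and let $Q_t$ be the transition kernel of the diffusion. Iterating lemmas 5.1 and 5.2 and letting $h\to0$, we get
$$\mathcal W_c\big(Q_t(z,\cdot),Q_t(x,\cdot)\big)\le e^{-\lambda t}c(d(z,x)).$$
By the contraction principle, there is a unique invariant probability. It is equivalent to $m$.

Let $X$ be the stationary process. By proposition 5.3 and (1.7), $\mathsf D(\bar X,T)\le C/T$. By lemma 1.1, theorem 2 applies to $\bar X$. In case (G) this gives point 2). In case (C) it gives the "if" part of point 1).

Conversely, suppose that $X$ is causally isomorphic to a white noise $W$ of dimension $n'$. The $N^k$ are stochastic integrals against $W$; comparing brackets, we get $\dim T_{X_t}S\le n'$ almost surely, for a.e. $t$. By lemma 1.1, $W^i=\int\langle\Gamma^i,dN\rangle$, and the $\Gamma_t^i$ are orthonormal. This gives the opposite inequality. Since the law of $X_t$ is equivalent to $m$, we have $\dim T_xS=n'$ for $m$-a.e. $x$. ∎

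## §6. The value function

**Proof of theorem 3.** Let $X$ be the diffusion with drift $Y$ starting at $x$. Proposition 5.3 with $x_0=x$, together with (1.7), gives $\mathsf D(\bar X,T)=0$. Point 1) follows from proposition 2.3 and the remark after lemma 1.1.

For point 2), let $X$ be the Brownian motion of $S$ and set
$$w(t,x)=E_x\exp\Big(\int_0^{T-t}V(t+s,X_s)\,ds-g(X_{T-t})\Big).\tag{6.1}$$
This function lies between two positive constants, and by the Markov property
$$w(t,\cdot)=P_{T-t}e^{-g}+\int_t^TP_{s-t}(Vw)(s,\cdot)\,ds.\tag{6.2}$$
By (1.1) and (1.2), $w(t,\cdot)$ is Lipschitz, uniformly in $t$. Hence $-\nabla u=\nabla w/w$ is bounded.

By (6.2) and the stochastic Fubini theorem,
$$d\,w(t,X_t)=-(Vw)(t,X_t)\,dt+\langle\nabla w(t,X_t),dN\rangle.$$
Setting $F=\int_0^TV(t,X_t)\,dt-g(X_T)$, we deduce that
$$e^F=w(0,x)\exp\Big(-\int_0^T\langle\nabla u,dN\rangle-\tfrac12\int_0^T|\nabla u|^2dt\Big).\tag{6.3}$$

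Now let $(X,Y,U)$ be any solution of (4) with $Y$ bounded and $X_0=x$. By Girsanov's theorem and Jensen's inequality,
$$w(0,x)=E\exp\Big(F-\int_0^T\langle Y,U\,dW\rangle-\tfrac12\int_0^T|Y|^2dt\Big)\ge\exp E\Big[F-\tfrac12\int_0^T|Y|^2dt\Big].$$
So the cost in (2) is at least $u(0,x)$.

Suppose that $Y_t=-\nabla u(t,X_t)$. Under the probability which removes the drift we have $dN=U\,dW+Y\,dt$, and (6.3) shows that the exponent above is constant. Thus equality holds. By point 1), such a solution exists on the Wiener space of $W$. This proves point 2).

For point 3), let $w_0\ge0$ be an eigenfunction for $\lambda_V$. It satisfies
$$w_0(x)=e^{-\lambda_Vt}E_x\big[e^{\int_0^tV(X_s)ds}w_0(X_t)\big].$$
By (1.3) it lies between two positive constants, and by (6.2) and (1.2) it is Lipschitz. We take $g=-\log w_0$, so that $u(t,\cdot)=g-\lambda_V(T-t)$.

Consider a stationary solution of (4), and apply the inequality of point 2) conditionally on the past at time $0$. Since $Eg(X_T)=Eg(X_0)$, we get
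$$E\big[\tfrac12|Y_0|^2-V(X_0)\big]\ge-\lambda_V,$$
with equality if $Y_t=-\nabla g(X_t)$. By theorem 1, the stationary diffusion with this drift solves (4) as a fixed function of the past of $W$. So the minimum is attained. ∎
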